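\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\title{Shortest online experiments with low-pass filtered data:\\ the role of the Nyquist frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtered data of a controllable continuous-time linear system with $n$ states and $m$ inputs can satisfy the usual rank condition only if there are at least $n+m$ samples. Wang, Baldi and van Waarde attain this number by an online design. This paper asks how many samples identification itself requires. We consider noise-free sampled and low-pass filtered states, piecewise constant inputs and non-pathological sampling. We count the sampling periods of the best deterministic online design, in the worst case over systems and initial states. If all modes are known to lie below the Nyquist frequency, the answer for one first-order filter is exactly $m+\lceil n/2\rceil$, and for $r$ distinct such filters it is exactly $m+\lceil n/(r+1)\rceil$. An optimal input uses $m+1$ preassigned levels, and only its switching instants are chosen online. With one filter and no frequency bound, $n+m$ periods are necessary, whichever identification method is used. With one filter and modes below an integer multiple $\kappa$ of the Nyquist frequency, the answer is $\kappa n/(\kappa+1)$ up to an additive error of at most $2m+1$.
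\end{abstract}

\section{Introduction}

A basic question in data-driven modeling is how long a system must be excited before the data determine it. For controllable discrete-time systems with $n$ measured states and $m$ inputs, the answer is known. An input fixed in advance needs $nm+n+m$ steps, by the fundamental lemma \cite{willems} and its converse \cite{universal}. An input chosen online needs $n+m$ steps \cite{online}. Shortest experiments have also been found for input-output identification \cite{shortest} and for robust stabilization \cite{peregudin}. The number $n+m$ comes from a rank condition on the input-state data. In discrete time, this condition remains necessary for identification under any open set of prior knowledge \cite[Proposition 5]{prior}.

For continuous-time systems under piecewise constant inputs, a fundamental lemma is given in \cite{lopez}. Wang, Baldi and van Waarde \cite{wang} avoid derivative measurements by filtering the trajectory, and they design the input online so that the filtered data have full rank after $n+m$ sampling periods. No shorter experiment of their type can meet the rank condition.

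However, their experiment records the same trajectory twice, once by sampling and once by filtering. The two records depend on the unknown state matrix through different transcendental functions, and the rank condition makes no use of this. It is therefore natural to ask whether \emph{the same measurements can identify the system before the rank condition is met}. Counting equations suggests a gain, but it does not decide whether the equations have a unique solution for every system. We show that the answer depends on how the natural frequencies of the system compare with the Nyquist frequency $\pi/T$, where $T$ is the sampling period.

Two tasks have to be carried out:
\begin{itemize}
\item[1)] Recognize, from the sampled and filtered data, when the dynamics excited by a constant input have been determined.
\item[2)] Find the shortest deterministic online experiment that identifies every controllable, non-pathologically sampled system with frequencies below a known bound $\Omega$, from every initial state.
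\end{itemize}

For noise-free data and the low-pass filter of \cite{wang}, the least number of sampling periods is as follows (Theorems \ref{Tnyq} and \ref{Tabove}).
\begin{center}
\begin{tabular}{ll}
\hline
Frequency bound & Least number of periods\\
\hline
$\Omega\le\pi/T$ & exactly $m+\lceil n/2\rceil$\\[2pt]
$\lceil\Omega T/\pi\rceil=\kappa$ & between $m-1+\big\lfloor\frac{\kappa n}{\kappa+1}\big\rfloor$ and $\big\lfloor\frac{\kappa(n+2m+1)}{\kappa+1}\big\rfloor$\\[2pt]
none & exactly $n+m$\\
\hline
\end{tabular}
\end{center}
Thus, below the Nyquist frequency, the cost per state is halved. The threshold is sharp: for fixed $m$ and large $n$, any larger bound raises this cost from $1/2$ to at least $2/3$. Without a frequency bound, the length in \cite{wang} is optimal even among methods that do not use the rank condition. Theorem \ref{Tnyq} also covers $r$ distinct filters run in parallel, for which the first line becomes $m+\lceil n/(r+1)\rceil$. All upper bounds come from one design (Proposition \ref{Pdesign}).

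Several ingredients are borrowed. Enlarging a known subspace step by step is the idea behind \cite{online}. Reading eigenvalues from linear relations among data is the idea of Prony's method; see \cite{prony} for operator versions. Our zero count follows the method of P\'olya and Szeg\H{o} \cite{polya}, and we use the module description of rational interpolation from \cite{antoulas}. Trading filter channels for samples is classical for bandlimited signals observed over all time \cite{papoulis}, and aliasing in identification can be removed by using several sampling periods \cite{schaa}. Here there is one sampling period, and the quantity to be minimized is the length of a finite experiment.

Section \ref{Sdata} describes the data and Section \ref{Sproblem} states the problems. Section \ref{Srel} studies linear relations among sampled and filtered data. Section \ref{Sdesign} presents the design, and Section \ref{Smin} proves the lower bounds and the main theorems. An example and conclusions follow in Sections \ref{Sex} and \ref{Sconc}.

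\emph{Notation:} For $\Omega\in(0,\infty]$, let $\St_\Omega:=\{s\in\mathbb{C}:|\operatorname{Im}s|<\Omega\}$. An entire function is \emph{real} if it is real on $\R$. Given such a function $f$ and a real monic polynomial $p$, we can write uniquely $f=hp+\tilde f$, where $h$ is real entire and the \emph{remainder} $\tilde f$ is a real polynomial of degree less than $\deg p$. If $\tilde f=0$, then $p$ \emph{divides} $f$. Zeros are counted with multiplicity. The multiplicity of a common zero of a family of functions is the least one among its members, and the family $\{0\}$ has infinitely many common zeros.

\section{Low-pass filtering and filtered data}\label{Sdata}

Let $n,m\ge1$ and $T>0$. Consider the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
with unknown $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. The input takes the value $\mu_k$ on $[kT,(k+1)T)$, and the sampled states are $\chi_k:=x(kT)$. The low-pass filter with parameter $\rho$ produces the data \cite{wang}
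\begin{equation}\label{lp}
x^{\rm f}_\ell=\int_0^{\ell T}e^{\rho(\tau-\ell T)}x(\tau)\,d\tau,\qquad
x^{\rm df}_\ell=\chi_\ell-e^{-\rho\ell T}\chi_0-\rho x^{\rm f}_\ell,
\end{equation}
and $u^{\rm f}_\ell$ is defined in the same way as $x^{\rm f}_\ell$. These data satisfy $x^{\rm df}_\ell=Ax^{\rm f}_\ell+Bu^{\rm f}_\ell$. Hence, $N$ of them determine $(A,B)$ if
\begin{equation}\label{rank}
\rank\begin{bmatrix}x^{\rm f}_1&\cdots&x^{\rm f}_N\\ u^{\rm f}_1&\cdots&u^{\rm f}_N\end{bmatrix}=n+m.
\end{equation}

We allow $r\ge1$ filters with distinct real parameters $\rho_1,\dots,\rho_r$, and we define
\[
a_{k,j}:=\int_0^Te^{\rho_j\tau}x(kT+\tau)\,d\tau .
\]
The index $j$ is dropped when $r=1$. The \emph{dataset} after $N$ periods is
\[
\cD_N:=\big(\mu_0,\dots,\mu_{N-1};\ \chi_0,\dots,\chi_N;\ a_{k,j}\text{ for }0\le k<N,\ 1\le j\le r\big).
\]
For $r=1$ we have $x^{\rm f}_{k+1}=e^{-\rho T}(x^{\rm f}_k+a_k)$. So $\cD_N$ is equivalent to the measurements that are needed to form the first $N$ filtered samples.

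\begin{remark}
On a fixed horizon, the Laguerre filter of \cite{wang} gives an invertible transformation of the vectors $a_k$ with a negative parameter $\rho$. For a general window $g$, the matrix $\int_0^Tg(\tau)e^{A\tau}d\tau$ is singular whenever $\int_0^Tg(\tau)e^{\lambda\tau}d\tau=0$ at an eigenvalue $\lambda$ of $A$. The positivity argument in \cite[Lemma 3]{wang} excludes this only for real $\lambda$. For exponential windows, it is excluded for all $\lambda$ by Assumption \ref{A} below. Our proofs do not rely on the results of \cite{wang}.
\end{remark}

\section{Problem formulation}\label{Sproblem}

As in \cite{lopez,wang}, the sampling is non-pathological.

\begin{assumption}\label{A}
No two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/T$.
\end{assumption}

Fix a known bound $\Omega\in(0,\infty]$. Let $\Sigma_\Omega$ be the set of controllable pairs $(A,B)$ that satisfy Assumption \ref{A} and whose eigenvalues lie in $\St_\Omega$. The real parts and the Jordan structure are unrestricted. For $\Omega\le\pi/T$, Assumption \ref{A} holds automatically.

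An \emph{online design of length $N$} is a sequence of arbitrary maps $\cD_k\mapsto\mu_k$, $k=0,\dots,N-1$. It is \emph{identifying} if two distinct systems in $\Sigma_\Omega$ never produce the same $\cD_N$ under this design, whatever their initial states. Let $N_r(\Omega)$ be the least length of an identifying design. Such a design remains identifying when it is prolonged.

\begin{problem}\label{P1}
Give a condition, verifiable from the data, under which a constant input has revealed the dynamics that it excites, and bound the time until the condition holds.
\end{problem}

\begin{problem}\label{P2}
Determine $N_r(\Omega)$, and construct an identifying design of this length.
\end{problem}

\section{Linear relations among sampled and filtered data}\label{Srel}

Define
\[
\cA:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad
\phi_j(s):=\int_0^Te^{(s+\rho_j)\tau}d\tau=\frac{e^{\rho_jT}e^{Ts}-1}{s+\rho_j}.
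\]
Suppose that the input is held at a value $\nu$ for $k$ periods from time $k_0T$, and let $v:=(\chi_{k_0},\nu)\in\R^{n+m}$. During this time, $(x(k_0T+t),\nu)=e^{\cA t}v$. Therefore,
\begin{equation}\label{known}
e^{lT\cA}v=\begin{bmatrix}\chi_{k_0+l}\\ \nu\end{bmatrix}\quad(0\le l\le k),\qquad
e^{lT\cA}\phi_j(\cA)v=\begin{bmatrix}a_{k_0+l,j}\\ \phi_j(0)\nu\end{bmatrix}\quad(0\le l<k).
\end{equation}
In other words, the data provide $f(\cA)v$ for every $f$ in the real vector space
\[
\cF_k:=\operatorname{span}\big(\{e^{lTs}:0\le l\le k\}\cup\{e^{lTs}\phi_j(s):0\le l<k,\ 1\le j\le r\}\big).
\]
A linear relation among the data is a function in $\cF_k$ that vanishes at the excited eigenvalues. To recover these eigenvalues, we must control its other zeros.

\subsection{Counting zeros}

Let $\cG_k$ be the space of functions $\sum_{l=0}^kp_l(s)e^{lTs}$, where the $p_l$ are real polynomials of degree at most $r$.

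\begin{lemma}\label{Lspace}
The space $\cF_k$ has dimension $(r+1)k+1$. Multiplication by $\prod_j(s+\rho_j)$ maps it onto the space of functions in $\cG_k$ that vanish at $-\rho_1,\dots,-\rho_r$.
\end{lemma}

\begin{proof}
The spanning functions are Laplace transforms of point masses at the instants $lT$ and of distinct exponentials on the intervals $[lT,(l+1)T)$. These measures are linearly independent, which gives the dimension. The formula for $\phi_j$ shows that the multiplication maps $\cF_k$ into the stated space. The $r$ vanishing conditions are independent because $\cG_k$ contains all polynomials of degree at most $r$. Hence, that space also has dimension $(r+1)(k+1)-r=(r+1)k+1$.
\end{proof}

\begin{lemma}\label{Lzeros}
Let $\kappa$ be a positive integer. A nonzero $G\in\cG_k$ has at most $\kappa k+r(k+1)$ zeros in $\St_{\kappa\pi/T}$.
\end{lemma}

\begin{proof}
Rescale $s$ so that $T=1$. By Rouch\'e's theorem, a violation of the bound would persist under small changes of the coefficients. We may thus assume that $\deg p_0=\deg p_k=r$. For real $t$,
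\[
\operatorname{Im}G(t+i\kappa\pi)=\sum_{l=0}^k(-1)^{l\kappa}e^{lt}\operatorname{Im}p_l(t+i\kappa\pi).
\]
Each $\operatorname{Im}p_l(t+i\kappa\pi)$ is a real polynomial in $t$ of degree at most $r-1$, and it is nonzero for $l=0$. By the usual induction with Rolle's theorem, the sum has at most $r(k+1)-1$ real zeros. Adding a small real constant to $G$ does not move these zeros, so we may also assume that $G\ne0$ on the lines $\operatorname{Im}s=\pm\kappa\pi$.

Apply the argument principle to the rectangle $|\operatorname{Re}s|\le W$, $|\operatorname{Im}s|\le\kappa\pi$, and let $W\to\infty$. On the right side, $G$ is a nonzero constant times $s^re^{ks}(1+o(1))$, so its argument increases by $2\pi\kappa k+o(1)$. On the left side, $G$ is a nonzero constant times $s^r(1+o(1))$, so the change is $o(1)$. The zeros of $\operatorname{Im}G$ cut the top side into at most $r(k+1)$ segments. On each of them, $G$ stays in the closed upper or lower half-plane and avoids $0$, so its argument changes by at most $\pi$. The bottom side is symmetric. The total change is at most $2\pi(\kappa k+r(k+1))+o(1)$.
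\end{proof}

\begin{remark}
The general strip bound of P\'olya and Szeg\H{o} \cite[Part III, Problem 206.2]{polya} is larger by $k$. The saving comes from the fact that $e^{Ts}$ is real on the boundary of our strip. The method is classical, and we claim no priority for the lemma; see \cite{wielonsky} for related work on real exponential polynomials.
\end{remark}

\subsection{Recovering a polynomial from the relations}

Call a real monic polynomial \emph{admissible} if its roots lie in $\St_\Omega$ and no two of them differ by a nonzero integer multiple of $2\pi i/T$. Multiplication by $s-c$ with $c\in\R$ preserves admissibility. Indeed, if $\lambda-c$ is such a multiple, then so is $\lambda-\bar\lambda$. In particular, the characteristic polynomial of $\cA$ is admissible for $(A,B)\in\Sigma_\Omega$.

Let $\cF_k(p)$ be the subspace of functions in $\cF_k$ that are divisible by an admissible polynomial $p$. We say that $\cF_k$ \emph{resolves} $p$ if
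\begin{itemize}
\item[(R1)] $\cF_k(p)$ has codimension $\deg p$ in $\cF_k$, that is, every remainder modulo $p$ occurs in $\cF_k$;
\item[(R2)] the common zeros of $\cF_k(p)$ in $\St_\Omega$ are exactly the roots of $p$, with their multiplicities.
\end{itemize}

\begin{proposition}\label{Presolve}
Let $p$ be admissible of degree $\delta\ge1$. Then $\cF_k$ resolves $p$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Omega\le\pi/T$ and $k=\lceil\delta/(r+1)\rceil$;
\item[(b)] $r=1$, $\Omega\le\kappa\pi/T$ for a positive integer $\kappa$, and $k=\lceil\kappa\delta/(\kappa+1)\rceil$;
\item[(c)] $r=1$ and $k=\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $D:=(r+1)k\ge\delta$. By Lemmas \ref{Lspace} and \ref{Lzeros}, $\cF_k$ has dimension $D+1$, and its nonzero elements have at most $k+r(k+1)-r=D$ zeros in $\St_\Omega$. Let $c\in\R$. Taking remainders modulo $p(s)(s-c)^{D+1-\delta}$ is then injective on $\cF_k$. It is thus a bijection onto the real polynomials of degree at most $D$, which implies (R1). The function with remainder $p(s)(s-c)^{D-\delta}$ has the $D$ zeros of this polynomial, and hence no others in $\St_\Omega$. Two different values of $c$ give (R2).

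(b), (c) The polynomial $\theta(s):=(s+\rho)p(s)$ is admissible. Define the real polynomial $\Theta(z):=\prod_\lambda(z-e^{T\lambda})$, where $\lambda$ runs over the $\delta+1$ roots of $\theta$. The map $s\mapsto e^{Ts}$ separates the distinct roots and has nonzero derivative. So, for $P\in\R[z]$, the polynomial $\theta$ divides $P(e^{Ts})$ if and only if $\Theta$ divides $P$. The induced map $\R[z]/(\Theta)\to\R[s]/(\theta)$ is thus injective, and hence bijective. In particular, $\theta$ divides $s-L(e^{Ts})$ for some $L\in\R[z]$.

Identify a pair $(P,Q)\in\R[z]^2$ with the function $sP(e^{Ts})+Q(e^{Ts})$, and call $\max\{\deg P,\deg Q\}$ its degree. This function is divisible by $\theta$ if and only if $\Theta$ divides $PL+Q$. Such pairs form an $\R[z]$-module with basis $(1,-L)$, $(0,\Theta)$. By Lemma \ref{Lspace}, its elements of degree at most $k$ form the space $(s+\rho)\cF_k(p)$.

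The common zeros of the two basis functions are exactly the roots of $\theta$. Indeed, if $\Theta(e^{Ts})=0$, then $e^{Ts}=e^{T\lambda}$ for a root $\lambda$, and $s=L(e^{Ts})$ forces $s=\lambda$. Moreover, $\Theta(e^{Ts})$ and $\theta$ vanish to the same order at $\lambda$.

Row reduction \cite{forney} gives another basis $G_1,G_2$, with degrees $d_1\le d_2$, such that
\[
d_1+d_2=\deg\Theta=\delta+1,\qquad
\deg(U_1G_1+U_2G_2)=\max_{l=1,2}\,(\deg U_l+d_l)
\]
for all $U_1,U_2\in\R[z]$. It has the same common zeros, because each basis is a combination of the other with entire coefficients. For $k\ge d_2-1$, we obtain
\[
\dim\cF_k(p)=(k+1-d_1)+(k+1-d_2)=2k+1-\delta,
\]
so (R1) holds. For $k\ge d_2$, both $G_1$ and $G_2$ belong to $(s+\rho)\cF_k(p)$, so (R2) holds as well.

Since $G_1$ has at least two zeros, $d_1\ge1$. Hence $d_2\le\delta$, which proves (c). In case (b), $k=\delta-\lfloor\delta/(\kappa+1)\rfloor$, and Lemma \ref{Lzeros} applied to $G_1$ gives $\delta\le(\kappa+1)d_1$. If this inequality is strict, then $d_1\ge\lfloor\delta/(\kappa+1)\rfloor+1$, so $d_2\le k$ and we are done. If it is an equality, then $k=\kappa d_1=d_2-1$, so (R1) holds. In that case, the roots of $\theta$ exhaust the zeros that Lemma \ref{Lzeros} allows for $G_1$. Since $d_1\le k$, the function $G_1/(s+\rho)$ belongs to $\cF_k(p)$ and gives (R2).
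\end{proof}

\section{Online experiment design}\label{Sdesign}

Choose affinely independent levels $\nu_0,\dots,\nu_m\in\R^m$. They may be taken in any input constraint set with nonempty interior. Start with $\cV=\{0\}\subseteq\R^{n+m}$, and perform the following stage for $q=0,1,\dots,m$.
\begin{enumerate}
\item Let $t_q$ be the current sampling instant and put $v:=(x(t_q),\nu_q)$. If $v\in\cV$, end the stage immediately.
\item Otherwise, hold the input at $\nu_q$. After $k=1,2,\dots$ periods, use \eqref{known} to compute
\[
\cK_k:=\{f\in\cF_k:f(\cA)v\in\cV\}.
\]
Continue until
\begin{equation}\label{test}
\#\{\text{common zeros of }\cK_k\text{ in }\St_\Omega\}=\dim\cF_k-\dim\cK_k .
\end{equation}
\item Replace $\cV$ by $\cV+\{f(\cA)v:f\in\cF_k\}$ and end the stage.
\end{enumerate}
Condition \eqref{test} takes the place of the rank condition \eqref{rank}. Together with Proposition \ref{Presolve}, it answers Problem \ref{P1}, as the next proof shows.

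\begin{proposition}\label{Pdesign}
For every $(A,B)\in\Sigma_\Omega$ and every $x_0$, the procedure terminates and its data determine $(A,B)$ within $\Sigma_\Omega$ after at most
\begin{itemize}
\item[(a)] $m+\lceil n/(r+1)\rceil$ periods, if $\Omega\le\pi/T$;
\item[(b)] $\lfloor\kappa(n+2m+1)/(\kappa+1)\rfloor$ periods, if $r=1$ and $\Omega\le\kappa\pi/T$ for a positive integer $\kappa$;
\item[(c)] $n+m$ periods, if $r=1$.
\end{itemize}
\end{proposition}

\begin{proof}
We show by induction that, between stages, $\cV$ is $\cA$-invariant and the restriction $\cA|_{\cV}$ can be computed from the data. Consider a stage with $v\notin\cV$. Let $p$ be the real monic polynomial of least degree such that
\[
y:=p(\cA)v\in\cV,
\]
and let $\delta:=\deg p\ge1$. Since $p$ divides the characteristic polynomial of $\cA$, it is admissible. For $f=hp+\tilde f\in\cF_k$, we have
\begin{equation}\label{split}
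f(\cA)v=h(\cA|_{\cV})y+\tilde f(\cA)v .
\end{equation}
The first term lies in $\cV$, and the second does so only if $\tilde f=0$. Thus $\cK_k=\cF_k(p)$. The left side of \eqref{test} is therefore at least $\delta$ and the right side is at most $\delta$. Hence, \eqref{test} holds if and only if $\cF_k$ resolves $p$, and Proposition \ref{Presolve} bounds the length of the stage.

When \eqref{test} holds, $p$ is known from the common zeros of $\cK_k$. By (R1) and \eqref{split}, the updated subspace is
\[
\cV\oplus\operatorname{span}\{v,\cA v,\dots,\cA^{\delta-1}v\},
\]
which is invariant. We next recover $y$. For each eigenvalue $\lambda$ of $\cA|_{\cV}$, the functions $f\in\cK_k$ with $(f/p)(\lambda)=0$ form a proper subspace, by (R2). Choose $f\in\cK_k$ outside these finitely many subspaces and put $h=f/p$. Then $h(\cA|_{\cV})$ is invertible, and \eqref{split} determines $y$. Now, for $0\le l<\delta$, choose $f\in\cF_k$ with remainder $s^l$. Then \eqref{split} determines $\cA^lv$. Finally, $\cA^\delta v$ follows from $p$ and $y$. This completes the induction.

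At the end of stage $q$, the subspace $\cV$ contains the initial and the final value of $(x,\nu_q)$ in that stage, also if the stage has length zero. Since the state is continuous, the final subspace contains $(0,\nu_{q+1}-\nu_q)$ for $q=0,\dots,m-1$. These vectors span $\{0\}\times\R^m$. Invariance and controllability then give $\cV=\R^{n+m}$, so $\cA$ is known.

Let $\delta_q\ge0$ be the increase of $\dim\cV$ in stage $q$, so that $\sum_{q=0}^m\delta_q=n+m$. In case (a), the total length is at most
\[
\sum_{q=0}^m\Big\lceil\frac{\delta_q}{r+1}\Big\rceil\le\frac{n+m+r(m+1)}{r+1}=m+\frac{n+r}{r+1},
\]
whose integer part is $m+\lceil n/(r+1)\rceil$. In case (b), stage $q$ lasts at most $\kappa(\delta_q+1)/(\kappa+1)$ periods, and in case (c) at most $\delta_q$ periods. Summation gives the claims.
\end{proof}

\section{The minimum number of samples}\label{Smin}

\subsection{Reduction to step responses}

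Let $\Sigma^1_\Omega$ be the class $\Sigma_\Omega$ for $m=1$. For $(A,b)\in\Sigma^1_\Omega$, define the step response by $\sigma(t):=\int_0^te^{A\tau}b\,d\tau$ for $t\ge0$ and $\sigma(t):=0$ for $t<0$. Let $Y_k(A,b)\in\R^{n\times(r+1)k}$ have the columns
\[
\sigma((l+1)T)\quad\text{and}\quad\int_0^Te^{\rho_j\tau}\sigma(lT+\tau)\,d\tau,\qquad 0\le l<k,\ 1\le j\le r.
\]
A change of coordinates $S$ preserves $\Sigma^1_\Omega$, and $Y_k(SAS^{-1},Sb)=SY_k(A,b)$.

\begin{lemma}\label{Lsim}
Let $(A,b)$ be controllable, and let $Z$ be a real matrix with $n$ rows and $\rank Z<n$. Then there is a nonsingular $S$ with $SZ=Z$ and $(SAS^{-1},Sb)\ne(A,b)$.
\end{lemma}

\begin{proof}
Take $S=I+\xi\xi^\top$, where $\xi\ne0$ and $\xi^\top Z=0$. If $S$ left the pair unchanged, it would fix every $A^lb$, and controllability would give $S=I$.
\end{proof}

\begin{lemma}\label{Lreduce}
Let $k\ge0$.
\begin{itemize}
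\item[(a)] If two distinct pairs in $\Sigma^1_\Omega$ have the same $Y_k$, then $N_r(\Omega)\ge m+k$.
\item[(b)] Fix $x_0\in\R^n$. If, for every $c\in\R$, there are two such pairs that both satisfy $Ax_0+cb=0$, then $N_r(\Omega)\ge m+k+1$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with (b). Consider a design of length $m+k$, and let $\mu_0,\dots,\mu_{m-1}$ be the inputs that it selects if the state remains at $x_0$. Choose $\eta\ne0$ such that $\eta^\top\mu_0=\dots=\eta^\top\mu_{m-1}$, and call this value $c$. The two pairs for $c$ give distinct systems $(A,b\eta^\top)\in\Sigma_\Omega$. Each of them satisfies
\[
\dot x=A(x-x_0)+b(\eta^\top u-c).
\]
Started at $x_0$, each therefore stays there until time $mT$, and afterwards
\[
x(t)=x_0+\sum_{l\ge m}\eta^\top(\mu_l-\mu_{l-1})\,\sigma(t-lT).
\]
Up to time $(m+k)T$, the data are thus determined by $x_0$, $\eta$, the past inputs and $Y_k$. By induction over the periods, the design applies the same inputs to both systems and records the same data. So it is not identifying.

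For (a), consider a design of length $m-1+k$. Take $x_0=0$, $c=0$ and $\eta\ne0$ orthogonal to $\mu_0,\dots,\mu_{m-2}$. The same argument applies, with the sum starting at $l=m-1$ and with $\mu_{-1}:=0$.
\end{proof}

\subsection{Below the Nyquist frequency}

We can now solve Problem \ref{P2} for $\Omega\le\pi/T$.

\begin{theorem}\label{Tnyq}
Let $0<\Omega\le\pi/T$ and let $\rho_1,\dots,\rho_r$ be distinct real numbers. Then
\[
N_r(\Omega)=m+\Big\lceil\frac{n}{r+1}\Big\rceil .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{Pdesign}(a). For the lower bound, we verify the hypothesis of Lemma \ref{Lreduce}(b) for $k=\lceil n/(r+1)\rceil-1$ and any $x_0\ne0$.

Let $c\in\R$. Take a controllable pair $(A,b)$ with distinct real eigenvalues, where $A$ is singular if and only if $c=0$. Then $Az+cb=0$ has a solution $z\ne0$. After a change of coordinates, $z=x_0$. The pair $(2A,2b)$ satisfies the same equation. The matrices
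\[
Z:=\begin{bmatrix}x_0&Y_k(A,b)\end{bmatrix},\qquad Z':=\begin{bmatrix}x_0&Y_k(2A,2b)\end{bmatrix}
\]
have $1+(r+1)k\le n$ columns. If one of them has rank less than $n$, Lemma \ref{Lsim} provides the two required pairs. Otherwise, both are square and nonsingular, and $S:=Z(Z')^{-1}$ fixes $x_0$. The pair $(2SAS^{-1},2Sb)$ then satisfies the same equation and has the same $Y_k$ as $(A,b)$. The two pairs differ: for $n\ge2$ their spectral radii differ, and for $n=1$ we have $S=1$ and $2b\ne b$.
\end{proof}

\begin{remark}
The lower bound holds for every $\Omega>0$, and it does not use the shape of the windows. Below the Nyquist frequency, no $r$ windows on $[0,T)$ can therefore do better than $r$ exponentials. The argument also applies to $r=0$, so sampled data alone need $n+m$ periods. The gain is thus due to the filters, and not just to the frequency bound.
\end{remark}

\subsection{Above the Nyquist frequency}

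In a wider strip, many eigenvalues can satisfy a single relation of low degree. For such systems, most of the filtered data can be predicted from the sampled data.

\begin{lemma}\label{Lmany}
Let $\kappa$ and $d$ be positive integers, and let $\Omega>(\kappa-1)\pi/T$. There is a real rational function $R$ of degree at most $d$ such that the equation $s=R(e^{Ts})$ holds at $s=0$ and on a set of $(\kappa+1)d$ nonzero points of $\St_\Omega$. This set is closed under conjugation and contains a real point.
\end{lemma}

\begin{proof}
Rescale so that $T=1$. Put $\epsilon:=(-1)^{\kappa-1}$ and, for $\gamma>0$,
\[
\psi(s):=\frac{e^s-\epsilon}{e^s+\epsilon},\qquad
H_\gamma(s):=s-\gamma\sum_{l=1}^d\Big(1+\psi\big(s-(2l-1)\gamma\big)\Big).
\]
The function $\psi$ tends exponentially fast to $\pm1$ as $\operatorname{Re}s\to\pm\infty$. Hence, as $\gamma\to\infty$,
\begin{align*}
H_\gamma(2l\gamma+\zeta)&\to\zeta, && l=0,\dots,d,\\
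\gamma^{-1}H_\gamma((2l-1)\gamma+\zeta)&\to-\psi(\zeta), && l=1,\dots,d,
\end{align*}
locally uniformly in $\zeta$ away from the poles of $\psi$. The function $\psi$ has simple zeros at the $\kappa$ points $i\pi j$ with $j=-(\kappa-1),-(\kappa-3),\dots,\kappa-1$. Place discs of a fixed small radius around the points $2l\gamma$ and $(2l-1)\gamma+i\pi j$. For large $\gamma$, these $(d+1)+\kappa d$ discs are disjoint and lie in $\St_\Omega$, and by Hurwitz's theorem each contains exactly one zero of $H_\gamma$. By symmetry, these zeros form a set closed under conjugation, and at least $d+1$ of them are real. If $s_0$ is one of the real zeros, then $H_\gamma(s+s_0)=s-R(e^s)$ with $R$ as required.
\end{proof}

\begin{theorem}\label{Tabove}
Let $r=1$ and $\rho\in\R$.
\begin{itemize}
\item[(a)] If $\Omega<\infty$ and $\kappa:=\lceil\Omega T/\pi\rceil$, then
\[
m-1+\Big\lfloor\frac{\kappa n}{\kappa+1}\Big\rfloor\le N_1(\Omega)\le\Big\lfloor\frac{\kappa(n+2m+1)}{\kappa+1}\Big\rfloor .
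\]
In particular, $N_1(\Omega)/n\to\kappa/(\kappa+1)$ as $n\to\infty$ with $m$ fixed.
\item[(b)] We have $N_1(\Omega)=n+m$ for $\Omega=\infty$, and for all $\Omega$ above a finite threshold that depends on $n$, $T$ and $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{Pdesign}(b) and (c). For $n=1$, the lower bounds follow from that of Theorem \ref{Tnyq}, so let $n\ge2$. For a single-input pair $(A,b)$, write $\cA$ for the corresponding augmented matrix. By \eqref{known}, the column space of $Y_k(A,b)$ is the image of the linear map
\begin{equation}\label{eval}
\cF_k\to\R^n,\qquad f\mapsto\begin{bmatrix}I&0\end{bmatrix}f(\cA)\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation}

(a) Let $d:=\lceil n/(\kappa+1)\rceil$ and $k:=n-d-1\ge0$. The set in Lemma \ref{Lmany} has at least $n$ points, one of which is real. It therefore has an $n$-element subset closed under conjugation. Let $(A,b)$ be a real controllable pair with this spectrum. Distinct solutions of $s=R(e^{Ts})$ have distinct values of $e^{Ts}$, so $(A,b)\in\Sigma^1_\Omega$.

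Write $R=-Q/P$ with real coprime polynomials of degree at most $d$, and put
\[
f_0(s):=\phi(s)\big(sP(e^{Ts})+Q(e^{Ts})\big).
\]
This function is nonzero, and it belongs to $\cF_{d+1}$ by Lemma \ref{Lspace}. It vanishes at the $n+1$ simple eigenvalues of $\cA$, so $f_0(\cA)=0$. The kernel of \eqref{eval} thus contains the constant $1$ and the functions $e^{lTs}f_0$ with $0\le l<k-d$. These are linearly independent, since $f_0(0)=0$. Consequently,
\[
\rank Y_k(A,b)\le2k-\max\{k-d,0\}\le k+d=n-1 .
\]
Lemmas \ref{Lsim} and \ref{Lreduce}(a) give $N_1(\Omega)\ge m+k=m-1+\lfloor\kappa n/(\kappa+1)\rfloor$.

(b) Choose $\alpha,\beta\in\R$ such that $f_0(s):=\phi(s)-\alpha-\beta e^{Ts}$ vanishes at $0$ and $-1$. Then
\[
G(s):=(s+\rho)f_0(s)=\big(e^{\rho T}-\beta(s+\rho)\big)e^{Ts}-\big(1+\alpha(s+\rho)\big)
\]
has three real zeros, and by Lemma \ref{Lzeros} no further real ones. Both polynomial coefficients are nonzero, so $G$ is not a polynomial times one exponential. By Hadamard's factorization theorem, $G$ has infinitely many zeros. Hence, $f_0$ has infinitely many conjugate pairs of nonreal zeros.

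Distinct zeros of $G$ have distinct values of $e^{Ts}$. To see this, write $G=sP(e^{Ts})+Q(e^{Ts})$ with $P,Q$ of degree at most one. If two zeros shared the value $z_0$, then $P(z_0)=Q(z_0)=0$. So $G$ would be $e^{Ts}-z_0$ times a polynomial of degree at most one, and it would have at most two real zeros.

Choose two different $n$-element sets of nonzero zeros of $f_0$, each closed under conjugation, using $-1$ if $n$ is odd. Let $(A,b)$ and $(A',b')$ be controllable pairs with these spectra. They belong to $\Sigma^1_\Omega$ as soon as $\St_\Omega$ contains both sets. For either pair, $f_0(\cA)=0$, and so
\[
\int_0^Te^{\rho\tau}\sigma(lT+\tau)\,d\tau=\alpha\,\sigma(lT)+\beta\,\sigma((l+1)T),\qquad l\ge0 .
\]
Let $Z$ and $Z'$ be the matrices $[\sigma(T)\ \cdots\ \sigma(nT)]$ of the two pairs. Then $Y_n(A,b)=ZJ$ and $Y_n(A',b')=Z'J$ with the same matrix $J$. If $Z$ or $Z'$ is singular, Lemma \ref{Lsim} gives two distinct pairs with the same $Y_n$. Otherwise, transforming $(A',b')$ by $S=Z(Z')^{-1}$ gives a pair with the same $Y_n$ as $(A,b)$ and a different spectrum. Lemma \ref{Lreduce}(a) now gives $N_1(\Omega)\ge m+n$.
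\end{proof}

\section{Example}\label{Sex}

The following example can be checked by hand. Let $n=3$, $m=r=1$, $T=1$, $\rho=0$ and $\Omega=\pi$. The unknown system is the chain $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$ with $x_0=0$. Take $\nu_0=0$ and $\nu_1=1$. Stage $0$ ends immediately, and two periods of stage $1$ give
\[
\chi_1=\begin{bmatrix}1\\1/2\\1/6\end{bmatrix},\quad
\chi_2=\begin{bmatrix}2\\2\\4/3\end{bmatrix},\quad
a_0=\begin{bmatrix}1/2\\1/6\\1/24\end{bmatrix},\quad
a_1=\begin{bmatrix}3/2\\7/6\\5/8\end{bmatrix}.
\]
After one period, $\cK_1=\{0\}$ and \eqref{test} fails. After two periods, the five vectors in \eqref{known} have rank four. Their only relation has the state part
\[
\chi_0+4\chi_1+\chi_2-3(a_0+a_1)=0,
\]
which is Simpson's rule. Thus $\cK_2$ is spanned by
\[
f(s)=1+4e^s+e^{2s}-3\,\frac{e^{2s}-1}{s}=\frac{s^4}{30}+O(s^5).
\]
By Lemma \ref{Lzeros} applied to $sf(s)$, the function $f$ has no other zero in $\St_\pi$. So \eqref{test} holds, with $p(s)=s^4$. The trajectory must then be a cubic polynomial, and the data give $x(t)=(t,t^2/2,t^3/6)$. This determines $B$, $AB$, $A^2B$ and $A^3B=0$, and hence $(A,B)$. Two filtered samples have identified the system, whereas \eqref{rank} requires four.

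The aircraft model in \cite[Section 6]{wang} has $n=4$, $m=2$ and $T=0.1$. Its largest frequency is about $6.09$, well below $\pi/T\approx31.4$. With the prior bound $\Omega=\pi/T$, Theorem \ref{Tnyq} guarantees identification after four periods instead of six.

\section{Conclusion}\label{Sconc}

For noise-free sampled and low-pass filtered states, the shortest online experiment depends on the available frequency bound. With one filter, it lasts exactly $m+\lceil n/2\rceil$ periods below the Nyquist frequency and exactly $n+m$ periods without a bound. In between, we have determined the coefficient $\kappa/(\kappa+1)$ of $n$, but not the additive term. With several filters, the exact length has been obtained only below the Nyquist frequency. The test \eqref{test} relies on exact ranks and multiplicities, and we have not analyzed its sensitivity. How much of the gain survives in the presence of noise remains open.

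\end{document}
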